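# AN INTERPOLATION PROOF OF THE LOWER BOUND FOR THE LASSERRE RANK OF THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

Laurent (2003) proved that the Lasserre hierarchy needs at least $\lceil n/2\rceil$ iterations to reach the cut polytope of the complete graph $K_n$. We give a short self-contained proof of this theorem, and of the positive semidefiniteness of the moment matrix (for odd $n$) on which it rests. The only tools are the orthogonality of monomials on the cube and a count of dimensions.

## 1. Introduction.

### 1.1. Preamble.

The *cut polytope* $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{1\le i<j\le n}$ for $x\in\{\pm1\}^n$. The construction of Lasserre (2001) provides semidefinite relaxations $Q_1(K_n)\supseteq Q_2(K_n)\supseteq\cdots$ of this polytope. The *rank* $\rho_L(K_n)$ is the least $t\ge1$ with $Q_t(K_n)=\mathrm{CUT}(K_n)$. Laurent (2003) showed that $\rho_L(K_n)\ge\lceil n/2\rceil$, and essentially the same bound is contained in the work of Grigoriev (2001) on the knapsack problem. Fawzi et al. (2016) proved that it is tight.

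The difficulty is to show that one explicit moment matrix is positive semidefinite. Laurent, like Grigoriev et al. (2001), finds a large kernel and then diagonalizes a principal submatrix, using the Johnson scheme and hypergeometric identities. Several other proofs have followed.

- Kurpisz et al. (2016) reduce the question to inequalities for univariate polynomials. Their final calculation is very short, but the reduction rests on an analysis of the eigenvectors of permutation-invariant matrices.
- Blekherman et al. (2016) decompose the functions on the cube into irreducible representations of the symmetric group, and obtain a stronger bound that covers rational sums of squares.
- Lee et al. (2016) use a structure theorem of Blekherman for symmetrized squares, and Potechin (2019) uses a general symmetry reduction.
- Kunisky and Moore (2022) determine the whole spectrum by representation theory.

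All these proofs use permutation symmetry to break the matrix into smaller pieces. The proof below needs no such decomposition and computes no eigenvalue. We write the moments as a signed combination of point evaluations, and observe that *the number of negative weights equals the dimension of the evident kernel*. A polynomial can therefore be corrected, by an element of that kernel, so that it vanishes wherever the weight is negative. The weighted sum of its squared values is then visibly nonnegative.

Several ingredients come from earlier work. The moments and the kernel are those of Grigoriev and Laurent. Up to scaling and a change of coordinates, the weights are those in formula (9) of Kurpisz et al. (2016), and our Lemma 3 is the cancellation used in their Lemma 2. Signed point evaluations that are nonnegative on squares appear in Blekherman (2012), with a single negative weight. Blekherman et al. (2016, Lemma 2.2) count the signs of such weights to obtain a necessary condition for nonnegativity, which they use for upper bounds on degrees. Our contribution is the exact count in Lemma 4 and its use as a sufficient condition; we have not seen this argument elsewhere.

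The relaxations are defined in §1.2, and §1.3 reduces the rank bound to a statement about one matrix. Section 2 proves that statement and completes the proof. Section 3 and the Appendix contain by-products of the argument.

### 1.2. Moment matrices and the relaxations.

Let $V=\{1,\dots,n\}$. For $t\ge0$, let $\mathcal U_t$ be the collection of sets $I\subseteq V$ with $|I|\le t$ and $|I|\equiv t \pmod 2$. For a vector $y$ indexed by the even subsets of $V$, the *moment matrix* of order $t$ is
$$M_t(y):=(y_{I\Delta J})_{I,J\in\mathcal U_t}.$$
For $t\ge1$, the set $Q_t(K_n)$ consists of the vectors $(y_{ij})_{i<j}$ that come from some $y$ with $y_\varnothing=1$ and $M_t(y)\succeq0$.

We regard polynomials as functions on $\{\pm1\}^n$. The monomials $x^I:=\prod_{i\in I}x_i$ are linearly independent and satisfy $x^Ix^J=x^{I\Delta J}$. The sum of $x^I$ over the cube is zero unless $I=\varnothing$. Put
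$$P_t:=\operatorname{span}\{x^I\mid I\in\mathcal U_t\}.$$
Then $\dim P_t=|\mathcal U_t|$ and $P_aP_b\subseteq P_{a+b}$, and every $p\in P_t$ satisfies $p(-x)=(-1)^tp(x)$.

Let $\Lambda_y$ be the linear functional with $\Lambda_y(x^I)=y_I$ for $|I|$ even. Expanding a square shows that
$$M_t(y)\succeq0\iff\Lambda_y(p^2)\ge0\ \text{ for all }p\in P_t.\tag{1}$$
If $p\in P_{t-1}$, then $x_1p\in P_t$ and $(x_1p)^2=p^2$. Hence
$$M_t(y)\succeq0\ \Longrightarrow\ M_{t-1}(y)\succeq0.\tag{2}$$

Our aim is the following result.

**THEOREM 1** (Laurent 2003, Theorem 5). *For every $n\ge2$, we have $\rho_L(K_n)\ge\lceil n/2\rceil$.*

### 1.3. Reduction of Theorem 1 to a single matrix.

From now on $n=2k+1$ is odd, with $k\ge1$. Define $a_0,a_2,\dots,a_{2k}$ by
$$a_0=1,\qquad(2r+1)\,a_{2r}+(n-2r-1)\,a_{2r+2}=0\quad(0\le r\le k-1).\tag{3}$$

**THEOREM 2** (Laurent 2003, Theorem 6). *Let $n=2k+1\ge3$, and set $y_I:=a_{|I|}$ for all even subsets $I\subseteq V$. Then $Y_n:=M_k(y)$ is positive semidefinite.*

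PROOF OF THEOREM 1 FROM THEOREM 2. There is nothing to prove for $K_2$. As $\lceil n/2\rceil=\lceil (n+1)/2\rceil=k+1$, it suffices to show that $Q_t$ differs from the cut polytope for both $K_n$ and $K_{n+1}$ when $1\le t\le k$.

A sum of $n$ signs is odd, so its square is at least 1. Therefore the inequality
$$\sum_{1\le i<j\le n}z_{ij}\ \ge\ \frac{1-n}{2}\tag{4}$$
holds for all $z$ in $\mathrm{CUT}(K_n)$ and for all $z$ in $\mathrm{CUT}(K_{n+1})$. By Theorem 2 and (2), the vector $(y_{ij})$ lies in $Q_t(K_n)$. Since $y_{ij}=a_2=-1/(n-1)$, its coordinates add up to $-n/2$, which violates (4).

For $K_{n+1}$, let $\sigma$ be the substitution $x_{n+1}:=x_1$, and put $y'_I:=\Lambda_y(\sigma x^I)$ for even subsets $I\subseteq\{1,\dots,n+1\}$. The map $\sigma$ is multiplicative and sends the space $P_t$ in $n+1$ variables into the space $P_t$ in $n$ variables. So $M_t(y')\succeq0$ by (1). As $y'$ agrees with $y$ on subsets of $V$, it gives a point of $Q_t(K_{n+1})$ that violates (4). □

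## 2. Proof of Theorem 2.

Set
$$s(x):=x_1+\cdots+x_n,\qquad H:=\{x\in\{\pm1\}^n\mid s(x)>0\}.$$
Thus $H$ consists of the points with at most $k$ negative coordinates, and it contains exactly one point from each pair $\{x,-x\}$. In particular, an element of $P_t$ that vanishes on $H$ is zero. Define
$$w(x):=(-1)^k\,\frac{x_1x_2\cdots x_n}{s(x)},\qquad L(f):=\sum_{x\in H}w(x)f(x).$$
Let $H_+$ and $H_-$ be the subsets of $H$ on which $w$ is positive and negative, respectively. We show first that $L$ is nonnegative on squares of elements of $P_k$, and then that $L$ is a positive multiple of $\Lambda_y$ on even polynomials.

### 2.1. Removing the negative weights.

**LEMMA 3.** *We have $L(sg)=0$ for all $g\in P_{2k-1}$.*

PROOF. We may assume that $g=x^I$ with $|I|$ odd and $|I|<n$. Then $L(sg)=(-1)^k\sum_{x\in H}x^{V\setminus I}$. The set $V\setminus I$ is even, so this sum is half the sum over the whole cube. The latter is zero because $V\setminus I\ne\varnothing$. □

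**LEMMA 4.** *Every real function on $H_-$ is the restriction of a unique $q\in P_{k-1}$.*

PROOF. At a point of $H$ with $j$ negative coordinates, the sign of $w$ is $(-1)^{k-j}$. Hence the points of $H_-$ are those whose set of negative coordinates belongs to $\mathcal U_{k-1}$, and
$$|H_-|=|\mathcal U_{k-1}|=\dim P_{k-1}.$$
It therefore suffices to show that restriction to $H_-$ is injective. Suppose that $q\in P_{k-1}$ vanishes on $H_-$. Lemma 3, applied to $g=sq^2$, gives
$$0=L(s^2q^2)=\sum_{x\in H_+}w(x)\,s(x)^2q(x)^2.$$
So $q$ also vanishes on $H_+$, and $q=0$. □

**PROPOSITION 5.** *We have $L(p^2)\ge0$ for all $p\in P_k$.*

PROOF. By Lemma 4, there is a $q\in P_{k-1}$ with $q=p/s$ on $H_-$. The difference $p^2-(p-sq)^2$ equals $sg$, where $g=q(2p-sq)\in P_{2k-1}$. By Lemma 3, and because $p-sq$ vanishes on $H_-$,
$$L(p^2)=L\big((p-sq)^2\big)=\sum_{x\in H_+}w(x)\big(p(x)-s(x)q(x)\big)^2\ \ge\ 0.\qquad\square\tag{5}$$

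### 2.2. Identifying the moments.

Grouping the points of $H$ by their number of negative coordinates gives
$$L(1)=b_k-b_{k-1}+\cdots+(-1)^kb_0,\qquad\text{where } b_j:=\frac{1}{n-2j}\binom nj.$$
Since $0<b_0<b_1<\cdots<b_k$, we have $L(1)>0$.

Both $H$ and $w$ are invariant under permutations of the coordinates, so $L(x^I)/L(1)$ depends only on $|I|$. Call this number $a'_{|I|}$; then $a'_0=1$. For $|I|=2r+1\le2k-1$, Lemma 3 yields
$$0=\frac{L(sx^I)}{L(1)}=\sum_{i=1}^n a'_{|I\Delta\{i\}|}=(2r+1)\,a'_{2r}+(n-2r-1)\,a'_{2r+2}.$$
This is the recurrence (3), so $a'_{2r}=a_{2r}$ for $0\le r\le k$. Thus $\Lambda_y=L/L(1)$ on even polynomials, and $Y_n\succeq0$ by Proposition 5 and (1). Theorems 2 and 1 are proved. □

## 3. Algebraic interpretation.

The argument of §2.1 is an instance of a standard fact about real quadratic forms. If a nondegenerate form has exactly $D$ negative squares and vanishes on a subspace of dimension $D$, then it is nonnegative on the orthogonal complement of that subspace. Here the form is $f\mapsto L(f^2)$ on $\mathbb R^H$, with $D=|H_-|$. The subspace is $sP_{k-1}$, and Lemma 3 says that $P_k$ is orthogonal to it.

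The dual form of Laurent's result, in terms of sums of squares, also follows at once. Let $n=2k+1\ge3$, and suppose that
$$\sum_{i<j}x_ix_j-\rho=\sum_l p_l(x)^2\qquad\text{on }\{\pm1\}^n,$$
with $\deg p_l\le k$. Write $p_l=u_l+v_l$ with $u_l\in P_k$ and $v_l\in P_{k-1}$. Averaging over $x$ and $-x$ replaces the right-hand side by $\sum_l(u_l^2+v_l^2)$. Applying $\Lambda_y$, and using Theorem 2 with (1) and (2), we obtain $\rho\le-n/2$. The true minimum of $\sum_{i<j}x_ix_j$ on the cube is $(1-n)/2$.

## Appendix: Two further consequences of formula (5).

As before, $n=2k+1\ge3$.

**The rank of $Y_n$.** Identify vectors indexed by $\mathcal U_k$ with elements of $P_k$. If $L(p^2)=0$, then (5) shows that $p-sq$ vanishes on all of $H$, so $p=sq$. Conversely, $L(s^2q^2)=0$ for all $q\in P_{k-1}$ by Lemma 3. Hence $\ker Y_n=sP_{k-1}$. Since $s$ has no zero on the cube, Pascal's rule gives
$$\operatorname{rank}Y_n=|\mathcal U_k|-|\mathcal U_{k-1}|=\sum_{j=0}^k(-1)^{k-j}\binom nj=\binom{n-1}{k},\tag{6}$$
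which is the value found by Laurent (2003).

**Unequal coefficients.** Section 2.1 makes no use of permutation symmetry, so it also applies to instances that have none.

**PROPOSITION 6.** *Let $n=2k+1\ge3$, and let $\ell(x)=\sum_ic_ix_i$ be positive on $H$; for instance, let $1\le c_i<1+1/k$ for all $i$. Then there is a vector $y$ with $y_\varnothing=1$, $M_k(y)\succeq0$ and $\Lambda_y(\ell^2)=0$, although $\ell^2>0$ on $\{\pm1\}^n$.*

PROOF. Keep the set $H$, and replace $s$ by $\ell$ in the definition of $w$. The only properties of $s$ used in §2.1 are that $s\in P_1$ and $s>0$ on $H$. So Lemmas 3 and 4 and Proposition 5 hold with $\ell$ in place of $s$. The matrix $(L(x^{I\Delta J}))_{I,J\in\mathcal U_k}$ is therefore positive semidefinite, and the argument leading to (6) shows that it has rank $\binom{n-1}{k}>0$. All its diagonal entries equal $L(1)$, so $L(1)>0$. Take $y_I:=L(x^I)/L(1)$. Lemma 3 with $g=\ell$ gives $\Lambda_y(\ell^2)=0$. □

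## References

Blekherman, G. 2012. Nonnegative polynomials and sums of squares. *J. Amer. Math. Soc.* **25** 617–635.

Blekherman, G., J. Gouveia, J. Pfeiffer. 2016. Sums of squares on the hypercube. *Math. Z.* **284** 41–54. (Numbering as in arXiv:1402.4199.)

Fawzi, H., J. Saunderson, P. A. Parrilo. 2016. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Programming* **160** 149–191.

Grigoriev, D. 2001. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* **10** 139–154.

Grigoriev, D., E. A. Hirsch, D. V. Pasechnik. 2001. Complexity of semi-algebraic proofs. *Electronic Colloquium Comput. Complexity*, Report No. 103.

Kunisky, D., C. Moore. 2022. The spectrum of the Grigoriev–Laurent pseudomoments. arXiv:2203.05693.

Kurpisz, A., S. Leppänen, M. Mastrolilli. 2016. Sum-of-squares hierarchy lower bounds for symmetric formulations. *Proc. IPCO 2016*. (Numbering as in arXiv:1407.1746.)

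Lasserre, J. B. 2001. An explicit exact SDP relaxation for nonlinear 0–1 programs. *Lecture Notes in Computer Science* **2081** 293–303.

Laurent, M. 2003. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.* **28** 871–883.

Lee, T., A. Prakash, R. de Wolf, H. Yuen. 2016. On the sum-of-squares degree of symmetric quadratic functions. *Proc. CCC 2016*. arXiv:1601.02311.

Potechin, A. 2019. Sum of squares lower bounds from symmetry and a good story. *Proc. ITCS 2019*. arXiv:1711.11469.
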